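# Sharp Moment Thresholds for Constrained Scalar-State Linear-Quadratic Control with Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without constraints, the mean and covariance of an i.i.d. multiplicative noise decide whether an infinite-horizon linear-quadratic (LQ) problem has finite cost. We ask what they decide for a scalar state under the constraint $Hu\le d|x|$, when the cost matrix and the input covariance are positive definite. They determine the solvability of the two coupled algebraic Riccati equations for all data if and only if the constraint is symmetric. In general the uncertainty threshold splits in two, and we characterize both. Solvability for *every* law with the given moments, with a uniform bound, is equivalent to the feasibility of an explicit semidefinite program. In that case the program gives the exact worst-case cost, and a stationary two-gain policy is minimax optimal among all causal policies. Solvability for *some* law is NP-hard to decide. Serial dependence with the same conditional moments raises the worst-case mean-square growth factor by at most the golden ratio, and this constant is sharp. We also obtain a moment-only guarantee for the mean-variance frontier without shorting.

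## I. Introduction

This paper concerns discrete-time LQ control of a scalar state with multiplicative noise and linear constraints. For unconstrained systems, the uncertainty threshold principle of Athans et al. [2] states that a single number, computed from two moments of the noise, decides whether the algebraic Riccati equation has a solution. Two moments likewise determine the multi-period mean-variance (MV) frontier [3].

Wu, Gao, Li and Shi [1] solve the problem under the constraint $Hu\le d|x|$. Their optimal policy has one gain for each sign of the state, and the gains come from two coupled Riccati equations. They observe that the classical threshold formula fails, and they propose a sufficient condition in terms of second moments. Their equations, however, involve partial moments, which depend on the shape of the law. This raises the question of how much two moments can decide at all. The question does not arise in the continuous-time theory [4], [5], where the noise is Brownian. The discrete-time theory for cone constraints [6] takes the law as given.

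Distributionally robust LQ control has been developed for multiplicative noise without constraints [7], where only moments enter, and for additive noise [8], [9]. In our problem the same unknown law acts on both signs of the state, so the uncertainty is non-rectangular. Such problems are NP-hard in general and may require history-dependent policies [10]. They also fall outside robust dynamic programming in general [11]. The closest technique is that of Kumar et al. [12], who evaluate policies over $L_p$ balls through rank-one perturbations. Their policy optimization is not reduced to a convex problem.

We make four contributions, all under Assumption 1 below. First, we identify the constraints for which two moments suffice (Theorem 2). Second, we solve the worst-case problem exactly by semidefinite programming, and show that knowing or learning the law cannot lower the worst-case cost (Theorem 3). This gives a necessary and sufficient moment condition for uniform solvability. It replaces the sufficient condition in [1], which is incorrect as stated (Example 2). Third, we find the sharp price of serial dependence (Theorem 4). Fourth, we characterize solvability for some law and prove that deciding it is NP-hard (Theorem 5).

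Section II sets up the problems. Section III shows when the threshold splits, and Sections IV and V treat the two resulting thresholds. Section VI gives the portfolio application, Section VII contains examples, and Section VIII concludes.

*Notations.* We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. These operations and vector inequalities are componentwise. A prime denotes transposition, $(K;s)$ is a stacked column, $|\cdot|$ is the Euclidean norm, $\rho$ is the spectral radius, and $\mathbf 1=(1,1)'$.

## II. Problem Formulations

### A. Problem with a Known Law

Let the row vectors $(B_t,A_t)\in\mathbb R^{n+1}$ be i.i.d. with a square-integrable law $\nu$. A policy chooses $u_t\in\mathbb R^n$ as a function of the noise before time $t$. The problem is

$$
\min_u\ J(u,\nu)=\mathrm E\sum_{t=0}^\infty (u_t;x_t)'C(u_t;x_t)
\quad\text{s.t.}\quad x_{t+1}=A_tx_t+B_tu_t,\quad Hu_t\le d|x_t|.
$$

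By homogeneity we take $x_0=\pm1$, and we put $\pi=(x_0^+,x_0^-)$. The following assumption is in force throughout.

**Assumption 1.** The set $\mathcal K=\{K\in\mathbb R^n: HK\le d\}$ is nonempty, $C\succ0$, and $\mathrm{Cov}[B]\succ0$.

Let $c>0$ be the least eigenvalue of $C$. With $s_1=1$ and $s_2=-1$, define

$$
X_i(K)=s_iA+BK,\qquad \ell_i(K)=(K;s_i)'C(K;s_i),\qquad r_i(K)=\mathrm E[X_i(K)^2],
$$

$$
m_{i1}(K)=\mathrm E[(X_i(K)^+)^2],\qquad m_{i2}(K)=\mathrm E[(X_i(K)^-)^2].
$$

A *pair* $\mathbf K=(K_1,K_2)\in\mathcal K^2$ defines the two-gain policy $u=K_1x^++K_2x^-$. For a given pair, quantities with first index $i$ are evaluated at $K_i$, and we write $M=M_\nu(\mathbf K)=(m_{ij})$ and $\ell=(\ell_1,\ell_2)'$. Then $(\mathrm E(x_t^+)^2,\mathrm E(x_t^-)^2)=\pi M^t$, so the policy costs $\pi\sum_tM^t\ell$.

The extended algebraic Riccati equations of [1] are

$$
G_i=\min_{K\in\mathcal K}\{\ell_i(K)+m_{i1}(K)G_1+m_{i2}(K)G_2\},\qquad G_i\ge0,\quad i=1,2. \tag{1}
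$$

Put $\tau(\nu)=\inf_{\mathbf K}\rho(M_\nu(\mathbf K))$. The next lemma is a standard argument for multiplicative decision chains [13].

**Lemma 1.** *Equations (1) are solvable if and only if $\tau(\nu)<1$. In that case the solution $G(\nu)$ is unique and $\min_uJ(u,\nu)=\pi G(\nu)$. Moreover, if $\omega\ge0$ and $G\le\omega\ell+M_\nu G$ for every pair, then $G\le\omega G(\nu)$.*

*Proof.* Let $G^*$ solve (1). The minima are attained because $\ell_i(K)\ge c(1+|K|^2)$. For the minimizing pair, $G^*=\ell+MG^*$. Thus $G^*>0$ and $MG^*<G^*$, so $\rho(M)<1$. Applying $(I-M)^{-1}\ge0$ gives the comparison statement, and hence uniqueness.

Conversely, suppose a pair has $\rho(M)<1$. The iterates of (1) from zero increase and are bounded by $(I-M)^{-1}\ell$. Their minimizers stay in a compact set, so their limit solves (1). The iterates are the finite-horizon optimal values [1, Theorem 2]. The limit therefore bounds every cost from below, and its minimizing pair attains it. ∎

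### B. Problem with Known Moments

Let $\mathcal M$ be the convex set of all laws of $(B,A)$ with mean $\mu$ and covariance $\Sigma$. Define the *lower* and *upper thresholds*

$$
\underline\tau=\inf_{\nu\in\mathcal M}\tau(\nu),\qquad \bar\tau=\sup_{\nu\in\mathcal M}\tau(\nu).
$$

We use two symmetries. *Scaling* $(B,A)$ by $\sqrt\gamma$ multiplies every $M$, and both thresholds, by $\gamma$. The *reflection* $x\mapsto-x$ gives a problem of the same form with the indices 1 and 2 exchanged.

The row sums $r_1,r_2$ of $M$ are the same for all $\nu\in\mathcal M$. As a result, the characteristic polynomial

$$
\chi(\gamma)=\det(\gamma I-M)=(\gamma-m_{11})(\gamma-r_2)-m_{21}(r_1-\gamma) \tag{2}
$$

is affine in $\nu$. The eigenvalues of $M$ are real, and the smaller one is at most $m_{22}\le r_2$. Hence

$$
\rho(M)<\gamma\iff\chi(\gamma)>0\qquad\text{whenever }\gamma>r_2. \tag{3}
$$

We also use the elementary bounds $\min_ir_i\le\rho(M)\le\max_ir_i$ and $\rho(M)\ge m_{ii}$.

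Let $\nu_0$ be the Gaussian law in $\mathcal M$, with partial moments $m^0_{ij}$. There is a constant $L$ such that, for all $K$ and $i$,

$$
\ell_i\le L(1+r_i),\qquad \max(\ell_i,r_i)\le L(1+m^0_{ii}). \tag{4}
$$

Indeed, $\sqrt{m^0_{ii}}\ge\|(s_iBK)^+\|_{L^2}-\|A\|_{L^2}$. The first norm is continuous and positively homogeneous in $K$, and positive for $K\ne0$. Thus $m^0_{ii}$ grows quadratically, and so does $r_i\ge m^0_{ii}$.

## III. Splitting of the Uncertainty Threshold

### A. A Sharp Bound for Two Partial Moments

Let $e$ be the first unit vector of $\mathbb R^{n+2}$. Call a random vector $\xi\in\mathbb R^{n+2}$ *standard* if $e'\xi=1$ and $\mathrm E[\xi\xi']=I$. Let $F$ be the matrix obtained by stacking the row $\mu$ on $\Sigma^{1/2}$. The laws of $\xi'F$, with $\xi$ standard, are exactly the members of $\mathcal M$. (If $\Sigma$ is singular, complete $\xi$ by independent noise in its kernel.) In this representation,

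$$
X_i(K)=\xi'p_i(K),\qquad p_i(K)=F(K;s_i).
$$

For $p,q\in\mathbb R^{n+2}$, define

$$
\Phi(p,q)=\sup_{\xi\text{ standard}}\mathrm E\big[((\xi'p)^+)^2+((\xi'q)^+)^2\big].
$$

The case $q=0$ is a known semivariance bound [14]. The quadratic majorant below is of the kind used in Berge's bivariate Chebyshev inequality [15]. The link between moment problems and complete positivity appears in [16].

**Theorem 1.** *With $\tilde p=p+h_1e$ and $\tilde q=q+h_2e$,*

$$
\Phi(p,q)=\inf_{h_1,h_2\ge0,\ 0\le\lambda<1}\frac{|\tilde p|^2+|\tilde q|^2+2\lambda\tilde p'\tilde q}{1-\lambda^2}. \tag{5}
$$

*If $e'p=e'q=0$, then $\Phi(p,q)$ is the larger root of $z^2-(|p|^2+|q|^2)z+((p'q)^-)^2$.*

*Proof.* The form $(x^2+y^2+2\lambda xy)/(1-\lambda^2)$ dominates both $x^2$ and $y^2$. It also dominates $x^2+y^2$ when $x,y\ge0$. Evaluating it at $(\xi'p+h_1,\xi'q+h_2)$ and taking expectations proves "$\le$" in (5).

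The fraction in (5) equals

$$
f=\frac{|\tilde p+\tilde q|^2}{2(1-\lambda)}+\frac{|\tilde p-\tilde q|^2}{2(1+\lambda)},
$$

which is jointly convex. Both sides of (5) are therefore finite convex functions of $(p,q)$, and hence continuous. We may thus assume $p+q\notin\mathbb Re$. Then $f\to\infty$ as $\lambda\to1$ or $|h|\to\infty$, so a minimizer exists.

At the minimizer, define $\hat p,\hat q$ by $\tilde p=\hat p-\lambda\hat q$ and $\tilde q=\hat q-\lambda\hat p$. The derivatives of $f$ in $h_1,h_2,\lambda$ are $2e'\hat p$, $2e'\hat q$ and $2\hat p'\hat q$. Each is nonnegative, and vanishes if its variable is positive. Since $f=\tilde p'\hat p+\tilde q'\hat q$, it follows that

$$
f=p'\hat p+q'\hat q=|\hat p|^2+|\hat q|^2.
$$

The vectors $e,\hat p,\hat q$ have nonnegative inner products, so some orthogonal matrix $O$ maps them into the nonnegative orthant. This fact is classical [17], and we recall the argument. Normalize the nonzero vectors as $v_1,v_2,v_3$, repeating one if necessary, with $v_2'v_3$ the largest of the three inner products. The components of $v_2,v_3$ orthogonal to $v_1$ have inner product $v_2'v_3-(v_1'v_2)(v_1'v_3)\ge0$. They therefore lie in a quadrant of a plane orthogonal to $v_1$. Take $v_1$ and the two axes of that quadrant as rows of $O$.

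Since $(x^+)^2\ge2xy-y^2$ for $y\ge0$,

$$
|(Op)^+|^2+|(Oq)^+|^2\ge2p'\hat p+2q'\hat q-|\hat p|^2-|\hat q|^2=f. \tag{6}
$$

An arbitrarily small rotation makes $Oe$ strictly positive. Let $o_j'$ be the rows of the rotated matrix, and let $\xi=o_j/(o_j'e)$ with probability $(o_j'e)^2$. This $\xi$ is standard, and its objective value is the left side of (6) for the rotated matrix. This proves "$\ge$".

If $e'p=e'q=0$, then $h=0$ is optimal. The infimum over $\lambda$ is $|p|^2+|q|^2$ if $p'q\ge0$, and $\frac14(|p+q|+|p-q|)^2$ otherwise. In both cases it is the stated root. ∎

### B. Constraints for Which Two Moments Suffice

Put $r_i^*=\min_{K\in\mathcal K}r_i(K)$. Each is the value of a convex quadratic program that depends only on $\mu$, $\Sigma$ and $\mathcal K$.

**Theorem 2.** *We have $\min_ir_i^*\le\underline\tau\le\bar\tau\le\max_ir_i^*$. If $\Sigma\succ0$, then $\underline\tau=\bar\tau$ if and only if $r_1^*=r_2^*$. For a given $\mathcal K$, two moments decide the solvability of (1) for all moment data if and only if $\mathcal K=-\mathcal K$.*

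*Proof.* The inequalities follow from the row-sum bounds.

Let $\Sigma\succ0$ and $r_1^*\ne r_2^*$. By (4) and $\rho\ge m_{ii}$, some pair attains $\gamma=\tau(\nu_0)$. Every matrix $M_{\nu_0}$ has positive entries, so its spectral radius lies strictly between its row sums whenever these differ. If the optimal pair had equal row sums, we could lower one of them and thereby lower $\rho$. After a reflection, therefore, $r_2<\gamma<r_1$.

For this pair, (2) gives $\chi(\gamma)=\gamma(\gamma-r_2)-\mathrm E_\nu f$, where

$$
f=(\gamma-r_2)(X_1^+)^2+(r_1-\gamma)(X_2^+)^2 .
$$

Suppose that $f$ were a polynomial in $(B,A)$. Being positively homogeneous of degree two, it would be even. This would make $X_2$ a negative multiple of $X_1$. Comparing the coefficients of $A$ would give $X_2=-X_1$, contrary to $r_1\ne r_2$.

Thus $f$ lies outside the span of the polynomials of degree at most two in $L^1(\nu_0)$. By the Hahn–Banach theorem, some $g$ with $|g|\le1$ annihilates those polynomials and has $\mathrm E_{\nu_0}[fg]<0$. The law $d\nu=(1+g)\,d\nu_0$ belongs to $\mathcal M$ and has $\chi(\gamma)>0$. By (3), $\tau(\nu)<\tau(\nu_0)$.

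Finally, $r_2(K)=r_1(-K)$, so $\mathcal K=-\mathcal K$ implies $r_1^*=r_2^*$. Otherwise choose $K_0\in\mathcal K$ with $-K_0\notin\mathcal K$. Take the moments of $(B,A)=(B,BK_0+\zeta)$, where $(B,\zeta)$ is a standard Gaussian vector. Then $\Sigma\succ0$ and $r_2^*=1<r_1^*$. After scaling, $\underline\tau<1<\bar\tau$. ∎

## IV. Solution for the Upper Threshold

### A. Exact Convex Formulation

Define

$$
g_i=\inf\Big\{\frac{\ell_i(K)}{1-r_i(K)}: K\in\mathcal K,\ r_i(K)<1\Big\},\qquad\inf\emptyset=\infty .
$$

When finite, $g_i$ is attained at some $K_i^\circ$, since the sublevel sets $\{\ell_i+\gamma r_i\le\gamma\}$ are compact. These sets are also convex, and they depend on the noise only through its moments. **In this subsection we reflect the problem, if necessary, so that $g_1\ge g_2$.**

Consider the following problem in a row vector $w\ge0$ and a pair $\mathbf K$:

$$
(\mathcal R_\pi)\qquad \min\ w_1\ell_1+w_2\ell_2
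$$

subject to

$$
1+w_1r_1+w_2r_2\le w_1+w_2, \tag{7}
$$

$$
\pi_1+\Phi(\sqrt{w_1}\,p_1,\sqrt{w_2}\,p_2)\le w_1. \tag{8}
$$

The weights act as occupation measures, as in the linear programming approach to Markov decision problems. Constraint (8) says exactly that

$$
\pi_1+w_1m_{11}+w_2m_{21}\le w_1\qquad\text{for all }\nu\in\mathcal M. \tag{9}
$$

**Proposition 1.** *With $z_i=w_iK_i$ and $y_i=(z_i;s_iw_i)$, problem $(\mathcal R_\pi)$ is equivalent to the semidefinite program of minimizing $a_1+a_2$ subject to*

$$
Hz_i\le w_id,\qquad
\begin{pmatrix}a_i&y_i'\\y_i&w_iC^{-1}\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}b_i&(Fy_i)'\\Fy_i&w_iI\end{pmatrix}\succeq0,\qquad i=1,2,
$$

$$
1+b_1+b_2\le w_1+w_2,\qquad \pi_1+\operatorname{tr}Q\le w_1,\qquad h_1,h_2,\lambda\ge0,
$$

$$
\begin{pmatrix}Q&Fy_1+h_1e&Fy_2+h_2e\\(Fy_1+h_1e)'&w_1&-\lambda\\(Fy_2+h_2e)'&-\lambda&w_2\end{pmatrix}\succeq0. \tag{10}
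$$

*Proof.* The first line forces $w_i\ge0$, and $y_i=0$ when $w_i=0$. By Schur complements, it says that $z_i=w_iK_i$ for some $K_i\in\mathcal K$, with $a_i\ge w_i\ell_i$ and $b_i\ge w_ir_i$. It remains to show that the least trace in (10) is attained and equals the value of $\Phi$ in (8).

Testing (10) on the vector $(\xi;-X_1^+;-X_2^+)$ gives $\xi'Q\xi\ge\sum_iw_i(X_i^+)^2$. Hence $\operatorname{tr}Q\ge\Phi$.

If $w_1,w_2>0$, divide the last two rows and columns by $\sqrt{w_1}$ and $\sqrt{w_2}$. A Schur complement and (5) then give feasible traces tending to $\Phi$. Bounds on $w$ and $\operatorname{tr}Q$ bound all entries of (10), so the limit is attained. The same compactness and the continuity of $\Phi$ cover $w_i=0$, on letting $w_i\downarrow0$. ∎

The main result rests on three lemmas. The first turns a feasible point into a policy.

**Lemma 2.** *If $(w,\mathbf K)$ is feasible for $(\mathcal R_\pi)$ with objective value $V$, then one of the pairs $\mathbf K$ and $(K_1^\circ,K_2^\circ)$ costs at most $V$ under every $\nu\in\mathcal M$. If $\pi=(1,0)$, this holds from both initial states.*

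*Proof.* By (7), $r_1<1$ or $r_2<1$. Put $\Delta=\ell_1(1-r_2)-\ell_2(1-r_1)$, which does not depend on $\nu$.

(i) Suppose $\Delta<0$. Then $r_1<1$. With $\gamma=\ell_1/(1-r_1)$, we have $\ell_i\ge\gamma(1-r_i)$ for both $i$. Thus (7) gives $V\ge\gamma\ge g_1\ge g_2$. The pair $(K_1^\circ,K_2^\circ)$ therefore exists, and it satisfies $\ell+VM_\nu\mathbf 1\le V\mathbf 1$ for every $\nu$. Iterating gives $\sum_tM_\nu^t\ell\le V\mathbf 1$.

(ii) Suppose $\Delta\ge0$. Then $r_2<1$. We use the pair $\mathbf K$. Fix $\nu$, and rewrite (7) and (9) as

$$
w_2(1-r_2)\ge1+w_1(r_1-1),\qquad w_1(1-m_{11})\ge\pi_1+w_2m_{21}. \tag{11}
$$

If $r_1\ge1$ and $\pi_1=m_{21}=0$, the state is never positive, and the cost is $\ell_2/(1-r_2)\le w_2\ell_2\le V$.

In all other cases $\rho(M)<1$. This is clear if $r_1<1$. If $r_1\ge1$, both right sides in (11) are positive. Multiplying the two inequalities gives $w_1w_2\chi(1)>0$, and (3) applies.

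The cost vector $Y=(I-M)^{-1}\ell$ then satisfies $Y_1-Y_2=\Delta/\chi(1)\ge0$. Add $Y_2$ times (7) to $Y_1-Y_2$ times (9). The result is $\pi Y+wMY\le wY$, that is, $\pi Y\le w\ell=V$. If $\pi=(1,0)$, then $Y_2\le Y_1\le V$. ∎

The second lemma shows that the program loses nothing.

**Lemma 3.** *If (1) is solvable for every $\nu\in\mathcal M$ and $V=\sup_\nu\pi G(\nu)<\infty$, then $(\mathcal R_\pi)$ has a feasible point with objective value at most $V$.*

*Proof.* The points $(y_1,y_2)$ with $y_i=w_i(K_i;s_i)$, $w_i\ge0$ and $K_i\in\mathcal K$ form a convex cone $\mathcal Z$. On $\mathcal Z$, define

$$
f_0=w\ell,\qquad f_1=1+\sum_iw_i(r_i-1),\qquad f_\nu=\pi_1+w_1m_{11}+w_2m_{21}-w_1 .
$$

Up to affine terms, these are sums of perspectives of nonnegative convex functions. They are therefore convex and lower semicontinuous on $\mathcal Z$. The sublevel sets of $f_0$ are compact, because $c|y_i|^2\le w_if_0$ and $w_i\le|y_i|$.

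Suppose the claim fails. By compactness, there are $V'>V$ and laws $\nu_1,\dots,\nu_k$ such that no point of $\mathcal Z$ satisfies $f_0\le V'$, $f_1\le0$ and all $f_{\nu_j}\le0$. If finitely many convex functions are nowhere simultaneously negative on a convex set, some nontrivial nonnegative combination of them is nonnegative there [18, Theorem 21.1]. Hence there are $\omega,\beta,\delta_j\ge0$, not all zero, with

$$
\omega(f_0-V')+\beta f_1+\sum_j\delta_jf_{\nu_j}\ge0\quad\text{on }\mathcal Z.
$$

Put $\delta=\sum_j\delta_j$ and $\nu=\sum_j\delta_j\nu_j/\delta$, taking any $\nu\in\mathcal M$ if $\delta=0$. With $G=(\beta+\delta,\beta)'$, the inequality reads

$$
\pi G-\omega V'+w(\omega\ell+M_\nu G-G)\ge0\qquad\text{for all }w\ge0\text{ and all pairs}.
$$

Taking $w=0$ gives $\pi G\ge\omega V'$. Letting $w_i\to\infty$ gives $G\le\omega\ell+M_\nu G$, so $G\le\omega G(\nu)$ by Lemma 1. If $\omega=0$, all multipliers vanish. Thus $\omega>0$ and $\pi G(\nu)\ge V'>V$, a contradiction. ∎

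The third lemma deals with the lack of compactness of $\mathcal M$ and $\mathcal K$.

**Lemma 4.** *If $\bar\tau<1$, then $G(\nu)$ is bounded over $\mathcal M$.*

*Proof.* Let $G=G(\nu)$. We treat $G_1\ge G_2$, the other case being symmetric. Every pair satisfies $G\le\ell+M_\nu G$.

If $G_2\ge\sqrt{G_1}$, put $\varepsilon=L/G_2$. From (4) and $r_i\le(M_\nu G)_i/G_2$, we obtain $(1+\varepsilon)M_\nu G\ge(1-\varepsilon)G$. Hence $\tau(\nu)\ge(1-\varepsilon)/(1+\varepsilon)$.

If $G_2<\sqrt{G_1}$, put $\varepsilon=L(1+G_2)/G_1$. From $G_1\le m_{11}G_1+\ell_1+r_1G_2$ and (4), we obtain $m_{11}+\varepsilon m^0_{11}\ge1-\varepsilon$ for every gain. The mixture $(\nu+\varepsilon\nu_0)/(1+\varepsilon)$ therefore has $\tau\ge(1-\varepsilon)/(1+\varepsilon)$.

In both cases $\varepsilon\to0$ as $G_1\to\infty$. Unbounded solutions would thus force $\bar\tau\ge1$. ∎

**Theorem 3.** *With the orientation $g_1\ge g_2$, the following are equivalent:*

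*(a) $\bar\tau<1$;*

*(b) equations (1) are solvable for every $\nu\in\mathcal M$, with uniformly bounded solutions;*

*(c) the semidefinite program of Proposition 1 is feasible for $\pi=(1,0)$;*

*(d) some pair satisfies $\sup_{\nu\in\mathcal M}\rho(M_\nu(\mathbf K))<1$.*

*When they hold, for either initial state,*

$$
\min_u\sup_{\nu\in\mathcal M}J(u,\nu)=\sup_{\nu\in\mathcal M}\min_uJ(u,\nu)=\min(\mathcal R_\pi). \tag{12}
$$

*The first minimum is over all causal policies, and it is attained by the two-gain policy that Lemma 2 assigns to an optimal point of $(\mathcal R_\pi)$. Whether or not (a)–(d) hold,*

$$
\bar\tau=\inf_{\mathbf K}\sup_{\nu\in\mathcal M}\rho(M_\nu(\mathbf K)). \tag{13}
$$

*Proof.* Lemmas 1 and 4 give (a)⇒(b), and Lemma 3 gives (b)⇒(c). Under (c), Lemma 2 supplies a pair whose cost vector satisfies $c\mathbf 1\le Y\le V\mathbf 1$ for every law. Then $MY=Y-\ell\le(1-c/V)Y$, which gives (d). The implication (d)⇒(a) is immediate.

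By Lemma 2, every feasible value of $(\mathcal R_\pi)$ is at least $\inf_u\sup_\nu J$, which is at least $\sup_\nu\min_uJ$. By Lemma 3, some feasible value is at most the last quantity. This proves (12), with attainment.

Finally, (a) and (d) are invariant under reflection. Their equivalence under every scaling is (13). ∎

In particular, $\bar\tau$ can be found by bisection on the scale, using test (c).

### B. Serially Dependent Noise

The finite-horizon model of [1] allows serial dependence. Call a noise process *compatible* if the conditional law of $(B_t,A_t)$ given the past always belongs to $\mathcal M$. Without constraints, all compatible processes have the same optimal cost. With constraints, the shape of the noise can react to the sign of the state.

Let $\varphi=(1+\sqrt5)/2$. Let $\zeta_\varepsilon$ equal $\sqrt{(1-\varepsilon)/\varepsilon}$ with probability $\varepsilon$, and $-\sqrt{\varepsilon/(1-\varepsilon)}$ otherwise. It has mean zero and variance one. If $\eta$ is a vector of independent copies of $\zeta_\varepsilon$, then for any scalar $a$ and vector $b$,

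$$
\mathrm E[((a+\eta'b)^\pm)^2]\longrightarrow(a^\pm)^2+|b^\pm|^2\qquad(\varepsilon\to0). \tag{14}
$$

To see this, note that the events with at most one positive coordinate give both lower bounds. The two expectations always sum to $a^2+|b|^2$, so both limits follow.

**Theorem 4.** *(i) For every $\gamma>\bar\tau$, there are a two-gain policy and a constant $D$ such that $\mathrm E[x_t^2]\le D(\varphi\gamma)^t$ under every compatible process. In particular, $\bar\tau<1/\varphi$ guarantees a uniformly finite cost.*

*(ii) For every $\gamma>1/\varphi$, there are an instance with $n=1$ and $\bar\tau<\gamma$, and a compatible process, for which every admissible policy has infinite cost.*

*Proof.* (i) By (13), some pair has $\rho(M_\nu)<\gamma$ for all $\nu$. After a reflection, $r_2\le r_1$, and hence $r_2<\gamma$. The claim is clear if $r_1\le\gamma$. Otherwise put $\delta=\varphi(r_1-\gamma)/\gamma$.

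Every law satisfies $m_{11}<\gamma$. By (2) and (3), it also satisfies $m_{21}(r_1-\gamma)\le\gamma(\gamma-r_2)$. Using $1+1/\varphi=\varphi$, we obtain

$$
r_1+\delta m_{11}\le\gamma+\varphi\gamma\delta\le\varphi\gamma(1+\delta),\qquad
r_2+\delta m_{21}\le r_2+\varphi(\gamma-r_2)\le\varphi\gamma .
$$

Thus $W(x)=x^2+\delta(x^+)^2$ satisfies $\mathrm E[W(x_{t+1})\mid\text{past}]\le\varphi\gamma W(x_t)$. Take $D=1+\delta$.

(ii) Let $\mathcal K=\{1\}$, so that $u=|x|$ is the only admissible policy. For $R>1$, choose the moments so that

$$
A+B=\zeta-R,\qquad B-A=-\zeta/R,
$$

where $\zeta$ has mean zero and variance one. Then $\mathrm{Var}[B]>0$, and every law in $\mathcal M$ has this form. With $\sigma=\mathrm E[(\zeta^+)^2]$,

$$
M_\nu\le\begin{pmatrix}\sigma&R^2+1\\(1-\sigma)/R^2&1/R^2\end{pmatrix}.
$$

Hence $(1,R^2)M_\nu\le(1+2/R^2)(1,R^2)$, and $\bar\tau\le1+2/R^2$.

Now draw $\zeta$ from the law of $\zeta_\varepsilon$ when $x_t\ge0$, and from that of $-\zeta_\varepsilon$ when $x_t<0$. This process is compatible. By (14), the matrix that propagates the two partial moments of the state tends to

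$$
\begin{pmatrix}1&R^2\\R^{-2}&0\end{pmatrix},
$$

which is irreducible and has spectral radius $\varphi$. Scale by $\sqrt{\gamma'}$ with $1/\varphi<\gamma'<\gamma$, take $R$ large, and then take $\varepsilon$ small. This gives $\bar\tau<\gamma$ and $\mathrm E[x_t^2]\to\infty$. ∎

A robust Bellman equation allows the law to depend on the state. Part (ii) shows that such an equation cannot replace Theorem 3.

## V. Solution for the Lower Threshold

By Lemma 1, equations (1) are solvable for some law in $\mathcal M$ exactly when $\underline\tau<1$.

**Theorem 5.** *(i) We have $\underline\tau<1$ if and only if some pair satisfies either $r_1,r_2<1$ or, for an ordering $(i,j)$ of $\{1,2\}$,*

$$
r_j<1\le r_i\quad\text{and}\quad\Phi\big(-s_i\sqrt{1-r_j}\;p_i,\ -s_i\sqrt{r_i-1}\;p_j\big)>r_i-1 .
$$

*(ii) If $\mu=0$, then*

$$
\bar\tau=\max(r_1^*,r_2^*),\qquad
\underline\tau=\inf_{\mathbf K}\max\big\{\min(r_1,r_2),\,-\mathrm E[X_1X_2]\big\}. \tag{15}
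$$

*(iii) Deciding whether $\underline\tau<1$ from rational data is NP-hard, even when $\mu=0$, $\Sigma\succ0$ and $\mathcal K$ is a box.*

*Proof.* (i) Fix a pair. If both row sums are below one, every law has $\rho<1$. If neither is, no law does. By reflection, it remains to treat $r_2<1\le r_1$.

Put $\alpha=1-r_2$ and $\beta=r_1-1$, so that $\alpha r_1+\beta r_2=\alpha+\beta$. Then (2) becomes

$$
\chi(1)=\alpha m_{12}+\beta m_{22}-\beta .
$$

By (3), some law has $\rho<1$ exactly when $\Phi(-\sqrt\alpha\,p_1,-\sqrt\beta\,p_2)>\beta$.

(ii) Theorem 1 gives $\sup_\nu m_{ii}=r_i$. Hence $\sup_\nu\rho=\max_ir_i$ for each pair, and (13) yields the first formula.

For the second, put $\kappa=(\mathrm E[X_1X_2])^-$. In the case $r_2<1\le r_1$, the value of $\Phi$ above is the larger root of $z^2-(\alpha+\beta)z+\alpha\beta\kappa^2$.

If $\kappa<1$, this root exceeds $\beta$. Indeed, the polynomial is negative at $\beta$ when $\beta>0$, and the root is $\alpha$ when $\beta=0$. If $\kappa\ge1$, then $r_1+r_2\ge2\kappa\ge2$, so $\beta\ge\alpha$. The polynomial is then at least $(z-\alpha)(z-\beta)$ and has no root above $\beta$.

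Also, $r_1,r_2<1$ implies $\kappa<1$. Thus a pair has $\rho<1$ under some law exactly when $\min(r_1,r_2)<1$ and $\kappa<1$. Scaling gives the formula.

(iii) We reduce from MAX-CUT [19]. Take a graph with $k$ vertices and Laplacian $\mathcal L$, and a target cut size $b\ge1$. Put $W=(\mathcal L+I)/(4b+k-1)$. By convexity, a cut of size at least $b$ exists exactly when $z'Wz>1$ for some $z\in[-1,1]^k$.

Let $\mathcal K=\{1\}\times[-1,1]^k$, $\mu=0$ and $B=(B_0,\tilde B)$. Let $\tilde B$ have covariance $W$ and be uncorrelated with $(B_0,A)$, where

$$
\mathrm{Cov}[(B_0,A)]=\frac1{16}\begin{pmatrix}7&13\\13&31\end{pmatrix}\succ0 .
$$

For $K_i=(1;z_i)$, we have

$$
r_1\ge4,\qquad r_2=\tfrac34+z_2'Wz_2,\qquad-\mathrm E[X_1X_2]=\tfrac32-z_1'Wz_2 .
$$

By (15), $\underline\tau<1$ exactly when some $z_1,z_2$ in the cube satisfy $z_2'Wz_2<\frac14$ and $z_1'Wz_2>\frac12$. By Cauchy–Schwarz, these inequalities force $z_1'Wz_1>1$. Conversely, if $z_1'Wz_1=R^2$ with $R>1$, take $z_2=az_1$ with $1/(2R^2)<a<1/(2R)$. ∎

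For zero-mean noise, the upper threshold thus requires only two convex quadratic programs, while the lower threshold is NP-hard to compute.

## VI. Application to Dynamic MV Portfolio Selection

Consider the no-shorting MV problem of [1, Section V] with no running penalty. The excess returns $P$ are i.i.d. row vectors with mean $\bar P$ and covariance $\Gamma\succ0$. We assume that some entry of $\bar P$ is positive. Wealth is discounted, so $A=1$, $B=P$ and $\mathcal K=\mathbb R^n_+$.

Starting from $G=\mathbf 1$, apply the simultaneous update

$$
G_i\leftarrow\min_{K\ge0}\{m_{i1}(K)G_1+m_{i2}(K)G_2\} \tag{16}
$$

$T$ times. By [6, Theorem 2.1], the efficient frontier is $(\mathrm Ex_T-x_0)^2=S_T^2\,\mathrm{Var}[x_T]$, where $S_T^2=1/G_2-1$.

Define

$$
\theta_\pm=\max\{(\bar PK)^\pm:K\ge0,\ K'\Gamma K=1\},\qquad\theta=\min(\theta_+,\theta_-).
$$

Let $D_\pm$ be maximizers, with the convention $D_-=0$ if $\theta_-=0$.

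**Theorem 6.** *Every law with these moments satisfies*

$$
S_T^2\ge\theta_+^2\sum_{t=0}^{T-1}(1+\theta^2)^t .
$$

*The bound is the exact infimum over these laws if $\theta_+\le\theta_-$ or $D_+'\Gamma D_-\ge0$. In particular, it is exact if $\bar P\ge0$ or if all entries of $\Gamma$ are nonnegative.*

*Proof.* For $y_1,y_2>0$, put $\bar y=\max(y_1,y_2)$ and $a=s_i+\bar PK$. The function $y_1(x^+)^2+y_2(x^-)^2$ has a $2\bar y$-Lipschitz derivative. Therefore

$$
m_{i1}y_1+m_{i2}y_2\le U_i(K):=y_1(a^+)^2+y_2(a^-)^2+\bar y\,K'\Gamma K .
$$

With $k=\sqrt{K'\Gamma K}$, we have $U_2\ge y_2((1-k\theta_+)^+)^2+\bar yk^2$ for $K\ge0$. Equality holds for $K=kD_+$ with $k\theta_+\le1$. Hence $\min U_2=(1/y_2+\theta_+^2/\bar y)^{-1}$, attained at a nonnegative multiple of $D_+$. Likewise, $\min U_1=(1/y_1+\theta_-^2/\bar y)^{-1}$, attained at a nonnegative multiple of $D_-$.

Iterate $y_i\leftarrow\min U_i$ from $y=\mathbf 1$. After $t$ steps, $1/\bar y=(1+\theta^2)^t$. Thus $1/y_2-1$ equals the stated sum after $T$ steps. Monotonicity of (16) gives $G\le y$, which proves the bound.

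For exactness, take $P=\bar P+\eta'O\Gamma^{1/2}$, with $\eta$ as in (14) and $O$ orthogonal. Put $b=O\Gamma^{1/2}K$. As $\varepsilon\to0$, the objective in (16) with weights $y$ tends to

$$
U_i^0=y_1\big((a^+)^2+|b^+|^2\big)+y_2\big((a^-)^2+|b^-|^2\big)\le U_i .
$$

The convergence is locally uniform by convexity, and all objectives dominate $\min(y_1,y_2)K'\Gamma K$. By induction, the first $T$ iterates converge to those of the limiting recursion.

We use the following observation. If a differentiable convex function lies below another and touches it at its constrained minimizer, their gradients agree there, so their constrained minima coincide.

If $\theta_-<\theta_+$ and $D_+'\Gamma D_-\ge0$, choose $O$ with $O\Gamma^{1/2}D_\pm\ge0$. Here $y_1\ge y_2$ at every step, so $U_i^0$ touches $U_i$ at its minimizer. The two recursions therefore coincide.

If $\theta_+\le\theta_-$, choose $O$ with $O\Gamma^{1/2}D_+\le0$. For $i=2$, the function $(a^-)^2+|b^-|^2$ touches $(a^-)^2+|b|^2$ at its minimizer, where the value is $1/(1+\theta_+^2)$. Each limiting step thus multiplies $G_2$ by at least this value. The limit of $S_T^2$ is at most $(1+\theta_+^2)^T-1$, which is the stated bound. ∎

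When all expected excess returns are nonnegative, two moments guarantee only $S_T^2\ge T\theta_+^2$. They guarantee exponential growth precisely when some asset has a negative expected excess return.

## VII. Illustrative Examples

**Example 1.** Let $n=1$ and $u\ge0$, and let $A=B$ have mean zero and variance $\sigma^2>0$. Then $X_1=(1+K_1)A$ and $X_2=(K_2-1)A$. The pair $(0,1)$ minimizes $\rho$, and $\tau(\nu)=\mathrm E[(A^+)^2]$. For $A=\sigma\zeta_\varepsilon$, this equals $(1-\varepsilon)\sigma^2$.

Hence $\underline\tau=0$ and $\bar\tau=\sigma^2$, in agreement with (15). No variance, however large, rules out solvability. At $\sigma=1$, equations (1) are solvable for every law although $\bar\tau=1$. The uniform bound in Theorem 3(b) therefore cannot be dropped.

**Example 2.** Theorem 4 of [1], in the arXiv version cited, asserts that (1) is solvable if

$$
\mathrm E[A^2]+\lambda_{\max}(\mathrm E[B'B])\max_{K\in\mathcal K}|K|<1 .
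$$

Let $A=B$ take the values $0.5$ and $0.7$ with equal probability, and let $\mathcal K=[0.8,1]$. The left side is $0.74$. However, Jensen's inequality gives $m_{11}\ge(1.8\times0.6)^2=1.1664$ for every gain and every law with these moments. Thus $\underline\tau>1$, and (1) is solvable for none of these laws.

## VIII. Conclusion

Under an asymmetric constraint, the scalar-state LQ problem has two moment thresholds. The upper one, and the worst-case cost when it is below one, are given by semidefinite programming. The lower one has an exact characterization but is NP-hard to compute. Serial dependence costs at most a factor of the golden ratio in the mean-square growth factor.

The proofs rely on the state having only two signs, which makes the polynomial (2) affine in the law. They do not cover regime-switching models. The exact threshold for independent but non-identically distributed noise also remains open.
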